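# ON WEAK SHARP MINIMA AND THE CONVERGENCE RATES OF POLYNOMIAL RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a polynomial program whose constraints include bounds on all variables and satisfy a local Lipschitz error bound at each solution. Suppose that all solutions are weak sharp local minimizers of order $m$, where $1<m<2$. We show that the relaxation of degree $r$ then has error $O(r^{-\alpha})$ for every $\alpha$ below a threshold that depends only on $m$. The threshold is $m/(m-1)$ for Schmüdgen's hierarchy, half of this for the linear programming hierarchy, and $3/2+1/(2\sqrt{m-1})$ for Putinar's hierarchy. The first two exponents are best possible when $1/(m-1)$ is an even integer. The third is best possible up to an absolute constant factor.

**Keywords and phrases:** weak sharp minimizer of order $m$, maximum function, polynomial optimization, Lasserre hierarchy, degree bound.

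**2020 Mathematics Subject Classification:** 90C23; 49J52; 14P10.

## 1 Introduction

The order of a weak sharp minimum measures how fast a function grows with the distance from a possibly infinite set of minimizers. It is known to govern the speed of descent methods. We show that it also governs the degree of an algebraic proof of global optimality. Consider the program

$$\min\{f_0(x)\mid x\in C\},\qquad C:=\{x\in\mathbb R^n\mid f_i(x)\le0,\ i=1,\dots,p\},\tag{1}$$

where all $f_i$ are polynomials. We assume throughout that $C\ne\emptyset$ and that the constraints include a lower bound and a strictly larger upper bound on each variable. Let $f^*$ be the optimal value and $S$ the set of all solutions.

**Definition 1.** Let $\bar x\in S$ and $m\ge1$.

(a) The point $\bar x$ is a *weak sharp local minimizer of order $m$* for (1) if, for some $\beta>0$, we have $f_0(x)-f^*\ge\beta\operatorname{dist}^m(x,S)$ for all $x\in C$ near $\bar x$.

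(b) Condition (EB) holds at $\bar x$ if, for some $K>0$, we have $\operatorname{dist}(x,C)\le K\sum_{i=1}^pf_i^+(x)$ for all $x$ near $\bar x$. Here $f_i^+:=\max\{f_i,0\}$.

For (a), see [5] and [16]. Condition (EB) follows from the Mangasarian–Fromovitz constraint qualification (MFCQ). This includes programs with equality constraints, which are afterwards written as pairs of inequalities; see [15, Section 4].

**Definition 2.** Put $g_i:=-f_i$. The cones below consist of finite sums of terms, each of degree at most $r$.

(a) A term of $\mathcal H_r$ is a nonnegative multiple of a product of the $g_i$. Repetitions and the empty product are allowed.

(b) A term of $\mathcal T_r$ is a square times such a product.

(c) A term of $\mathcal Q_r$ is a square, or a square times a single $g_i$.

For $\mathcal K\in\{\mathcal H,\mathcal T,\mathcal Q\}$, the *error of the relaxation of degree $r$* is

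$$e_r(\mathcal K):=\inf\{\varepsilon\mid f_0-f^*+\varepsilon\in\mathcal K_r\}.$$

The cones $\mathcal H_r$ give the linear programming hierarchy of Krivine–Handelman type [10]. The cones $\mathcal T_r$ and $\mathcal Q_r$ give Lasserre's semidefinite hierarchies of Schmüdgen type and Putinar type [9], [11].

Our starting point is the work of Studniarski [15]. He replaces a constrained program by a finite maximum of smooth functions, and characterizes its weak sharp minima of order one by combining gradients at one point with active indices at nearby solutions [15, Theorem 11]. We use both ideas. On a small cube we freeze the gradients at the centre, and we read off multipliers at a sufficiently generic nearby solution.

Section 2 reviews known rates and states our results. Section 3 contains the geometric part of the proof. Section 4 turns it into certificates on small cubes, and Section 5 glues these together. Section 6 gives the lower bounds.

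The letter $A$ denotes positive constants that may change between occurrences. When a convex cone of polynomials has been specified, $q\preceq P$ means that $P-q$ belongs to it, and $|q|\preceq P$ means that both $P\pm q$ do. If the cone is closed under products, then

$$|q|\preceq P,\quad|q'|\preceq P'\quad\Longrightarrow\quad|qq'|\preceq PP',\tag{2}$$

because $2(PP'\pm qq')=(P+q)(P'\pm q')+(P-q)(P'\mp q')$.

## 2 Review of known rates and statement of the results

Known bounds are mainly of two kinds; see the survey [11].

Bounds of the first kind hold for all objectives, and their exponents depend on the Łojasiewicz exponent of the constraints [2], [7], [17]. When that exponent is one, [7] gives $O(r^{-1/2})$ for the Krivine–Stengle linear hierarchy, and [17] gives $O(r^{-2})$ for sums of squares. For the cube, ball, sphere and simplex, [17] gives $O(r^{-4})$.

Bounds of the second kind need nondegeneracy. Nie [12] proves finite convergence under linear independence, strict complementarity and second-order sufficiency, which force $S$ to be finite. Bach and Rudi [1] prove exponential rates for finitely many nondegenerate minimizers. Exact certificates with infinite zero sets are obtained in [4] under ideal-theoretic or nonsingularity assumptions.

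We know of no earlier result in which the order of growth determines the exponent. In the next theorem, no smoothness is assumed of $S$, and no uniqueness or continuity is assumed of the Lagrange multipliers. Put

$$m^*:=\frac m{m-1},\qquad m^\circ:=\frac32+\frac1{2\sqrt{m-1}}.$$

**Theorem 3.** *Let $1<m<2$. Suppose that every $\bar x\in S$ satisfies* (EB) *and is a weak sharp local minimizer of order $m$ for* (1). *Then, as $r\to\infty$,*

(a) *$e_r(\mathcal T)=O(r^{-\alpha})$ and $e_r(\mathcal H)=O(r^{-\alpha/2})$ for every $\alpha<m^*$;*

(b) *$e_r(\mathcal Q)=O(r^{-\alpha})$ for every $\alpha<m^\circ$.*

The exponents do not depend on $n$, $p$ or the degrees of the data. The implied constants depend on the program and on $\alpha$, and our proof does not make them explicit.

A minimizer of order one has every order $m>1$. So under (EB), order one makes all three errors decay faster than any power of $r$. We also note that $m^*/2$ is the exponent of restarted first-order methods for Lipschitz convex functions with growth of order $m$ [14], although (1) need not be convex.

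**Theorem 4.** *In each of the following cases there is a program* (1) *whose solutions all satisfy* MFCQ *and are weak sharp local minimizers of order $m$, and for which the stated bounds hold for all large $r$.*

(a) *If $m=1+1/k$ with $k\ge2$ even, then $e_r(\mathcal T)\ge r^{-\alpha}$ and $e_r(\mathcal H)\ge r^{-\alpha/2}$ for every fixed $\alpha>m^*$.*

(b) *If $m=2$, the same bounds hold, with $m^*=2$.*

(c) *If $1<m<2$, then $e_r(\mathcal Q)\ge r^{-48/\sqrt{m-1}}$.*

By (b), growth of order two or more cannot by itself guarantee a sum-of-squares exponent above two. By (c), the worst-case exponent of Putinar's hierarchy has order $(m-1)^{-1/2}$ as $m\downarrow1$. Once products of constraints are allowed, it has order $(m-1)^{-1}$, even without squares. We do not determine the exact exponents of $\mathcal H$ and $\mathcal T$ for the remaining $m\in(1,2)$, nor the best constant for $\mathcal Q$.

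## 3 Finite maxima of polynomials on small cubes

In Sections 3–5 we assume the hypotheses of Theorem 3. After an affine change of variables, and after shifting and scaling $f_0$, we may suppose that the bounds describe $\Omega:=[0,1]^n$, that $f^*=0$, and that the absolute values of the coefficients of $f_0$ sum to at most $1/2$. Put

$$f:=\max\{f_0,\dots,f_p\}.$$

Then $f\ge0$ and $S=f^{-1}(0)$. The first lemma adapts [15, Proposition 14].

**Lemma 5.** *There are $K,\beta>0$ such that, on $[-1,2]^n$,*

$$f_0+K\sum_{i=1}^pf_i^+\ge0,\qquad f\ge\beta\operatorname{dist}^m(\cdot,S).\tag{3}$$

*For each $s\in S$ there is $\lambda\in M_0:=\{1\}\times[0,K]^p$ with $\sum_{i=0}^p\lambda_if_i(s)=0$ and $\sum_{i=0}^p\lambda_i\nabla f_i(s)=0$.*

**Proof.** Let $x$ be near $\bar x\in S$, let $x'$ be a nearest point of $C$, and put $\Delta:=\sum_{i\ge1}f_i^+(x)$. Then $\|x-x'\|\le A\Delta$, so

$$\operatorname{dist}^m(x,S)\le A\big(\Delta+f_0(x')\big)\le A\big(f_0(x)+K\Delta\big)$$

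for large $K$. Outside a neighbourhood of $S$, the function $f$ is bounded away from zero on $[-1,2]^n$. By compactness, the inequality between the outer terms therefore holds on the whole cube for suitable $A$ and $K$. Since $f_0+K\Delta\le(1+Kp)f$, we get (3). The last assertion is the first-order condition at the local minimizer $s$ of $f_0+K\sum f_i^+$. ∎

Fix sequences $c_\nu\in\Omega$ and $h_\nu\to0^+$, and a free ultrafilter on $\mathbb N$. In the rest of this section, numbers, points and polynomials are sequences indexed by $\nu$, and the index is suppressed. Relations are required to hold on a set of the ultrafilter, and limits, $O$ and $o$ are taken along it.

A *constant* is independent of $\nu$, and polynomials have constant degree. The ultrafilter only replaces repeated passage to subsequences: bounded sequences converge, and a choice among finitely many alternatives may be taken to be constant.

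Choose constants $\xi>0$ and $\omega$ with

$$(1+\xi)(m-1)<\omega<1,\tag{4}$$

and put

$$\rho:=h^\xi,\qquad\Lambda:=h^{-\omega},\qquad\theta:=h\Lambda,\qquad\gamma:=h\log(1/h).$$

We use the variable $X:=(x-c)/h$. Let $\mathcal B$ be the ring of polynomials in $X$ with bounded coefficients. Define $F_i(X):=h^{-1}f_i(c+hX)$ and $\mu F:=\sum_{i=0}^p\mu_iF_i$. Each $F_i$ is an affine function with gradient $\nabla f_i(c)$ plus an element of $h\mathcal B$.

Let $\tilde S$ be the set of bounded points $s$ with $c+hs\in S$. In this section we assume $\tilde S\neq\emptyset$. Sharpness enters through the following fact, valid for bounded $X$ and $\rho\le\tau\le1$:

$$\max_iF_i(X)=O(\tau/\Lambda)\quad\Longrightarrow\quad\|X-s\|=o(\tau)\ \text{ for some }s\in\tilde S.\tag{5}$$

Indeed, by (3), a nearest point $s$ of $(S-c)/h$ satisfies $\|X-s\|^m=O(\tau h^{\omega-m+1})$. This is $o(\tau^m)$ by (4).

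The next definition lists the rules by which we shall prove that a polynomial is small. Call $w$ a *size* if $h^A\le w\le1$ for some constant $A$.

**Definition 6.** A *scale* is a family of ideals $\mathcal A(w)$ of $\mathcal B$, indexed by sizes, such that:

(S1) $w\in\mathcal A(w)$, and $\mathcal A(w)\subset\mathcal A(w')$ whenever $w=O(w')$;

(S2) $\mathcal A(w)\mathcal A(w')\subset\mathcal A(ww')$;

(S3) if $\mu^+,\mu^-\in[0,\Lambda]^{p+1}$, $\mu^+F\in\mathcal B$ and $(\mu^++\mu^-)F\in\mathcal A(w)$, then $\mu^+F\in\mathcal A(w)$.

The intersection of all scales is a scale, and from now on $\mathcal A$ denotes it. For $s\in\tilde S$, the sets $\{q\in\mathcal B\mid q(s)=O(w)\}$ form a scale, because all $F_i(s)\le0$. Hence

$$q\in\mathcal A(w),\quad s\in\tilde S\quad\Longrightarrow\quad q(s)=O(w).\tag{6}$$

**Definition 7.** A *frame of rank $k$ and thickness $\tau$* consists of a splitting $X=(z,y)\in\mathbb R^k\times\mathbb R^{n-k}$ after a permutation of coordinates, sizes $w_1,\dots,w_k\ge\tau\ge\rho$, and polynomials

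$$\zeta_j=z_j-\phi_j(z_1,\dots,z_{j-1}),\qquad\eta_l=y_l-\psi_l(z)$$

with $\phi_j,\psi_l\in\mathcal B$, such that:

(F1) $\zeta_j\in\mathcal A(w_j)$ and $\eta_l\in\mathcal A(\tau)$ for all $j$ and $l$;

(F2) the points $\pi(s):=\lim(\zeta_j(s)/w_j)_{j\le k}$, $s\in\tilde S$, are Zariski dense in $\mathbb R^k$.

The limits in (F2) exist by (6). Thus a frame is a curved box that contains the solutions and is not too wide in its first $k$ directions.

Fix a frame. The map $z\mapsto\zeta$ and its inverse are polynomial with bounded coefficients. For a polynomial $q(z)=\sum_Jq_J\zeta^J$, put $\|q\|:=\sum_J|q_J|w^J$. Then $q(s)=O(\|q\|)$ for every $s\in\tilde S$.

Call $s\in\tilde S$ *generic* for a finite list of such polynomials if also $\|q\|=O(|q(s)|)$ for every $q$ in the list. If $q\ne0$, then $q/\|q\|$, written in the variables $\zeta_j/w_j$, converges to a nonzero real polynomial. So $s$ is generic whenever $\pi(s)$ avoids a certain proper algebraic set. By (F2), the images of the generic points are still Zariski dense.

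**Lemma 8.** *Let $q(z)$ be the sum of an affine function and an element of $\mathcal B$. If $\|q\|=O(w)$ for a size $w\le\tau$, then $q\in\mathcal A(w)$.*

**Proof.** At the point where $\zeta=0$, we have $q=O(1)$ and $\partial q/\partial\zeta_j=O(w/w_j)=O(1)$. This point is bounded, and the gradient of $q$ with respect to $z$ is bounded there. Hence the affine summand has bounded coefficients, and $q\in\mathcal B$.

It follows that $q_J=O(\min\{1,w/w^J\})$. By (S1), (S2) and (F1), each $q_J\zeta^J$ belongs to $\mathcal A(w)$. ∎

We now freeze the gradients. Put $a_i:=\nabla_yf_i(c)$ and $b_i(z):=F_i(z,\psi(z))$. Expanding in powers of $\eta$ gives

$$F_i=b_i(z)+\langle a_i,\eta\rangle+hE_i,\qquad E_i\in\mathcal A(\tau).\tag{7}$$

Moreover,

$$b_i-\langle a_i,\psi\rangle\ \text{ is the sum of an affine function and an element of }h\mathcal B.\tag{8}$$

We write $\mu b:=\sum\mu_ib_i$. The next lemma is a quantitative, nonconvex relative of facial reduction [3]. At each step, either multipliers make the box thinner, or the solution set is shown to extend in a new direction.

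**Lemma 9.** *There is a frame of thickness $\rho$.*

**Proof.** The choice $k=0$, $\tau=1$, $\eta=X$ is a frame. If $k=n$, the thickness may be set equal to $\rho$.

Given a frame with $k<n$, we construct either a frame of rank $k$ and thickness $\tau^\flat:=\max\{\theta\tau,\rho\}$, or a frame of rank $k+1$ and thickness at most $\tau$. Since $\theta$ and $\rho$ are fixed positive powers of $h$, a constant number of such steps proves the lemma.

For $l=1,\dots,n-k$, with $e_l$ the $l$th unit vector, consider the polytopes

$$M_l^\pm:=\Big\{\mu\in[0,\Lambda]^{p+1}\ \Big|\ \sum\mu_ia_i=\pm e_l\Big\}.$$

The number of their vertices is bounded by a constant. Let $\tau_l$ be the minimum of $\|(\mu^++\mu^-)b\|$ over pairs of vertices $\mu^\pm$ of $M_l^\pm$. Put $\tau_l:=\infty$ if one of the two polytopes is empty, and let $\tau^*:=\max_l\tau_l$.

*Step 1. If $\tau^\flat\le\tau'\le\tau$ and $\tau^*=O(\tau')$, then a change of $\psi$ alone gives a frame of thickness $\tau'$.*

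Fix $l$ and take vertices $\mu^\pm$ attaining $\tau_l$. By (7),

$$\mu^\pm F=\mu^\pm b\pm\eta_l+\theta E^\pm,\qquad E^\pm\in\mathcal A(\tau).\tag{9}$$

Let $s$ be generic for $\mu^+b$ and $\mu^-b$. Since $\mu^\pm F(s)\le0$, both numbers $\mu^\pm b(s)$ are bounded above by $O(\tau)$. Their sum is $O(\tau)$. Hence both are $O(\tau)$, and $\|\mu^\pm b\|=O(\tau)$.

By (8), Lemma 8 applies. It gives $\mu^\pm b\in\mathcal B$ and $(\mu^++\mu^-)b\in\mathcal A(\tau')$. Now (9) shows that $\mu^+F\in\mathcal B$ and $(\mu^++\mu^-)F\in\mathcal A(\tau')$. From (S3) and (9) we obtain

$$\eta_l':=\eta_l+\mu^+b(z)\in\mathcal A(\tau').$$

This proves Step 1. In particular, we are done if $\tau^*=O(\tau^\flat)$.

*Step 2. If $\tau^*/\tau^\flat\to\infty$, then the rank can be raised.*

Put $\tau':=\min\{\tau,\tau^*\}$. If $\tau^*<\tau$, take $\eta'$ from Step 1; otherwise let $\eta':=\eta$. In both cases all components of $\eta'$ lie in $\mathcal A(\tau')$.

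Choose $l$ with $\tau_l=\tau^*$. Let $s$ be generic for all the polynomials $(\mu^++\mu^-)b$ that enter the definition of $\tau_l$. The function

$$\Phi(v):=\Lambda\sum_{i=0}^p\big(F_i(s)+\langle a_i,v\rangle\big)^+$$

is convex and nonnegative, and $\Phi(0)=0$. By linear programming duality,

$$\sup_v\{\pm v_l-\Phi(v)\}=\min\{-\mu F(s)\mid\mu\in M_l^\pm\}\in[0,\infty].$$

If both values are finite, their sum is $|(\mu^++\mu^-)F(s)|$ for some pair of vertices. Formula (9) holds for this pair too. By genericity and $\theta\tau=o(\tau^*)$, the sum is at least a positive constant times $\tau^*$.

So in all cases there are a constant $\varkappa>0$ and a vector $v$ with $\|v\|_\infty\ge\Phi(v)+\varkappa\tau'$. Shrinking $v$ and using convexity, we may assume that

$$\Phi(v)\le\|v\|_\infty=\varkappa\tau'.$$

For every constant $t\in[0,1]$ and every $i$, it follows that

$$F_i(s+t(0,v))\le\varkappa\tau'/\Lambda+O(h\tau')=O(\tau'/\Lambda).$$

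By (5), there is $s_t\in\tilde S$ with $s_t=s+t(0,v)+o(\tau')$.

Assign to each generic $s$ an index $j$ with $|v_j|=\|v\|_\infty$. For some $j$, the images $\pi(s)$ of the points with this index are Zariski dense. Move $y_j$ to the first group of coordinates, and put $\zeta_{k+1}:=\eta_j'$ and $w_{k+1}:=\tau'$. Then (F1) holds with thickness $\tau'$.

Elements of $\mathcal B$ have bounded Lipschitz constants on bounded sets, and all $w_i\ge\tau'$. So the new map $\pi'$ satisfies

$$\pi'(s_t)=\pi'(s)\pm\varkappa t\,e_{k+1}.$$

Thus the image of $\pi'$ contains a nontrivial vertical segment over each point of a Zariski dense subset of $\mathbb R^k$. This proves (F2). ∎

**Theorem 10.** *If $\tilde S\ne\emptyset$, there is $\lambda\in M_0$ such that $\gamma^{-1}\lambda F\in\mathcal A(\rho)$.*

**Proof.** Take a frame of thickness $\rho$, and let

$$M:=\Big\{\lambda\in M_0\ \Big|\ \Big\|\sum\lambda_ia_i\Big\|_\infty\le\gamma\Big\}.$$

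Choose $s$ generic for the polynomials $\lambda b$, where $\lambda$ runs over the vertices of $M$. The multiplier given by Lemma 5 at $c+hs$ belongs to $M$, since the gradients at $c+hs$ and at $c$ differ by $O(h)$. Hence the maximum of $\lambda F(s)$ over $M$ is zero. Let $\lambda$ be a vertex attaining it.

By (7), $\gamma^{-1}(\lambda F-\lambda b)\in\mathcal A(\rho)$. So $\gamma^{-1}\lambda b(s)=O(\rho)$, and genericity gives $\|\gamma^{-1}\lambda b\|=O(\rho)$. By (8) and Lemma 8, $\gamma^{-1}\lambda b\in\mathcal A(\rho)$. ∎

## 4 Certificates on small cubes

Introduce a new indeterminate $u$. It will later be replaced by $f_0+\varepsilon$, where $-\varepsilon$ is a lower bound that has already been certified.

**Definition 11.** Let $c\in\Omega$, $0<h<1$, $D\in\mathbb N$ and $X=(x-c)/h$.

(a) $\mathcal L_D(c,h)$ is the set of finite sums $\sum_jt_j\Pi_jG_j$ with $t_j\ge0$ and $\sum_jt_j\le h^{-D}$. Here $\Pi_j$ is a product of at most $D$ factors $1\pm X_l$, and $G_j$ is a product of at most $D$ factors from $g_1,\dots,g_p,\,u,\,u-f_0$.

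(b) $\mathcal M_D(c,h)$ is the set of finite sums $\sum_jt_jq_j^2\Pi_jG_j$ with $t_j,\Pi_j,G_j$ as in (a), except that $G_j$ has at most one factor. Here $q_j$ is a polynomial in $X$ of degree at most $D$ with coefficients in $[-1,1]$.

**Lemma 12.** *Let $M\subset\mathbb R^{p+1}$ be a fixed polytope. There are $A$ and $D$ such that the following holds for all $c\in\Omega$, $\varepsilon\in[0,1]$ and small $h$. If $\max_{\lambda\in M}\sum\lambda_if_i\ge\varepsilon$ on the cube $\|X\|_\infty\le1$, then for some $\lambda\in M$,*

$$\sum\lambda_if_i-\varepsilon+Ah^2\in\mathcal L_D(c,h)\cap\mathcal M_D(c,h),$$

*with all $G_j=1$.*

**Proof.** Let $\ell_i$ be the linearization of $f_i$ at $c$. By the minimax theorem, there is $\lambda\in M$ such that $\sum\lambda_i\ell_i-\varepsilon+Ah^2\ge0$ on the cube. This affine function is a nonnegative combination of $1$ and the $1\pm X_l$, with bounded coefficients.

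The remainders $f_i-\ell_i$ have coefficients $O(h^2)$ in $X$. By (2), each $1\pm X^J$ is a nonnegative combination of products of the $1\pm X_l$. So the remainders are absorbed by increasing $A$. ∎

Take $M=M_0$ and $\varepsilon=0$, use (3), and add $\sum_{i\ge1}\lambda_ig_i$. For suitable $A$ and $D$ this gives

$$f_0+Ah^2\in\mathcal L_D(c,h)\cap\mathcal M_D(c,h),\tag{10}$$

with no use of the factors $u$ and $u-f_0$.

We return to the sequences of Section 3. Let $\mathcal L$ be the cone of polynomials that lie in $\mathcal L_D(c,h)$ for some constant $D$, and define $\mathcal M$ in the same way. Both cones are closed under multiplication by numbers in $[0,h^{-A}]$ and by the $1\pm X_l$. In both, therefore,

$$q\in\mathcal B,\quad P\succeq0\quad\Longrightarrow\quad|qP|\preceq AP.\tag{11}$$

Put $U:=\Lambda u/h$. Since $u\succeq0$ and $f_i\preceq u$ for all $i$, we also have

$$\mu F\preceq(p+1)U\qquad\text{for }\mu\in[0,\Lambda]^{p+1}.\tag{12}$$

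**Lemma 13.** *If $q\in\mathcal A(w)$, then $|q|\preceq A\big(w+U(1+U)^k\big)$ in $\mathcal L$, for some constants $A$ and $k$.*

**Proof.** It suffices to show that the sets of $q\in\mathcal B$ with this property form a scale. The cone $\mathcal L$ is closed under products. So (2) and (11) give the ideal property, (S1) and (S2).

For (S3), the upper bound for $\mu^+F$ is (12). The lower bound follows from (12) and $-\mu^+F=\mu^-F-(\mu^++\mu^-)F$. ∎

Rule (2) is not available in $\mathcal M$, and we need a substitute. Fix a constant $N>0$ and put $V:=U+h^N$. For a size $w=h^{Na}$, let $d(w):=1/(1+a)$.

**Lemma 14.** *Let $q\in\mathcal A(w)$, and let $1/R$ be a size. Then $|q|\preceq AR^{d(w)}(R^{-1}+V)$ in $\mathcal M$.*

**Proof.** For $0<d\le1$, let $\mathcal C(d)$ be the set of polynomials $P$ with the following property: for each size $1/R$ there is a constant $A$ with $|P|\preceq AR^d(R^{-1}+V)$.

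These sets are additive groups, increase with $d$, and contain $U$. If $w'=O(w)$, then $d(w')\le d(w)+O(1/\log(1/h))$, and so $\mathcal C(d(w'))\subset\mathcal C(d(w))$.

Call $q\in\mathcal B$ an *atom of size $w$* if $|q|\preceq P$ for some $P\in\mathcal C(d(w))$. Every element of $\mathcal B$ is an atom of size 1. The number $w$ is an atom of size $w$: with $d=d(w)$, either $R^dh^N\ge1$ or $R^{d-1}\ge w$.

Let $|q|\preceq P$, let $q',q''\in\mathcal B$, and let $h^A\le\varkappa\le h^{-A}$. Multiplying $P\pm q$ by the squares $(\varkappa^{1/2}q'\pm\varkappa^{-1/2}q'')^2$ and adding, we get

$$|2qq'q''|\preceq\varkappa Pq'^2+\varkappa^{-1}Pq''^2.\tag{13}$$

We prove three claims.

*(i) If $P\in\mathcal C(d)$, $q\in\mathcal B$ and $q^2\in\mathcal C(d')$, then $Pq^2\in\mathcal C(dd')$.*

Use the bound for $P$ with $R^{d'}$ in place of $R$, and multiply it by $q^2$. By (11),

$$|Pq^2|\preceq AR^{dd'}\big(R^{-d'}q^2+Vq^2\big)\preceq AR^{dd'}(R^{-1}+V).$$

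*(ii) If $q$ is an atom of size $h^{Na}$, then $q^2\in\mathcal C(1/(1+2a))$.*

Let $d:=1/(1+a)$ and $|q|\preceq P\in\mathcal C(d)$. Put $R_1:=R^{1/(1+2a)}$, so that $R_1^{2-d}=R^d$. For some constant $A_1$ we have $Pq^2\preceq A_1R_1^{d-1}(q^2+R_1Vq^2)$. Apply (13) with $q'=1$, $q''=q$ and $\varkappa=A_1R_1^{d-1}$. Then

$$2q^2\preceq AR_1^{d-1}R^d(R^{-1}+V)+q^2+AR_1V,$$

and hence $q^2\preceq AR_1(R^{-1}+V)$.

*(iii) A product of atoms $q_0,\dots,q_k$ of sizes $w_0,\dots,w_k$ belongs to $\mathcal C(d(w_0\cdots w_k))$.*

Write $w_j=h^{Na_j}$, and order the factors so that $a_0\ge a_1\ge\cdots$. Put

$$q':=q_1q_3\cdots,\qquad q'':=q_2q_4\cdots,\qquad B:=\sum_{j\ge1}a_j,\qquad\Delta:=a_1-a_2+a_3-\cdots.$$

Then $0\le\Delta\le\min\{a_0,B\}$. By (i) and (ii), $q'^2\in\mathcal C(1/(1+B+\Delta))$ and $q''^2\in\mathcal C(1/(1+B-\Delta))$.

Let $|q_0|\preceq P\in\mathcal C(1/(1+a_0))$. By (i), $Pq'^2\in\mathcal C(d_+)$ and $Pq''^2\in\mathcal C(d_-)$, where $1/d_\pm=(1+a_0)(1+B\pm\Delta)$. Taking $\varkappa=R^{(d_--d_+)/2}$ in (13), we get $q_0q'q''\in\mathcal C((d_++d_-)/2)$. Finally,

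$$\frac{d_++d_-}2=\frac{1+B}{(1+a_0)\big((1+B)^2-\Delta^2\big)}\le\frac1{1+a_0+B}.$$

The last inequality is equivalent to $(1+a_0)\Delta^2\le a_0B(1+B)$. This holds because $\Delta^2\le a_0B$ and $\Delta^2\le B^2$.

Now let $\mathcal A'(w)$ be the set of finite sums of products of atoms in which the sizes of the factors have product $O(w)$. These sets are ideals satisfying (S1) and (S2). By (iii), $\mathcal A'(w)\subset\mathcal C(d(w))$.

Under the hypotheses of (S3) for $\mathcal A'$, the polynomial

$$P:=3(p+1)U-(\mu^++\mu^-)F$$

therefore lies in $\mathcal C(d(w))$. By (12), $|\mu^+F|\preceq P$, so $\mu^+F$ is an atom of size $w$. Hence $\mathcal A'$ is a scale, and $\mathcal A(w)\subset\mathcal A'(w)\subset\mathcal C(d(w))$. ∎

The next statement no longer involves sequences.

**Proposition 15.** (a) *Let $2<\alpha<m^*$. There are $\delta>0$ and $k,D\in\mathbb N$ such that, for all small $h$ and all $c\in\Omega$,*

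$$f_0+h^\alpha+h^\delta u\,(1+h^{\delta-2}u)^k\in\mathcal L_D(c,h).$$

(b) *Let $2<\alpha<m^\circ$. There are $\delta>0$ and $D\in\mathbb N$ such that, for all small $h$ and all $c\in\Omega$,*

$$f_0+h^\alpha+h^\delta u\in\mathcal M_D(c,h).$$

**Proof.** For (a), choose $\xi\in(\alpha-2,m^*-2)$, then $\omega$ satisfying (4), and then $0<\delta<1-\omega$.

For (b), put $\sigma:=(m-1)^{-1/2}>1$, $\xi:=(\sigma^2-1)/2$ and $N:=\xi/\sigma$. Choose $\omega$ and $\delta$ with

$$\frac12+\frac1{2\sigma^2}<\omega<\omega+\delta<\frac12+\frac1{2\sigma}.$$

Then (4) holds. In both cases $\delta<1-\omega<2-m$.

In (a) we may allow $k\le D$ to depend on $c$ and $h$. Indeed, raising $k$ to $D$ only adds nonnegative multiples of powers of $u$, which are absorbed by enlarging the index of $\mathcal L_D$.

If the assertion fails, there are thus $c_\nu\in\Omega$ and $h_\nu<1/\nu$ for which it fails with $D=\nu$. We reach a contradiction by proving membership in $\mathcal L$ with a constant $k$, or in $\mathcal M$, for these sequences.

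Suppose first that $\tilde S=\emptyset$. Then $\operatorname{dist}(c,S)/h\to\infty$, and (3) gives $f\ge h^m$ on the cube $\|X\|_\infty\le1$. Apply Lemma 12 to the unit simplex. Since $f_i\preceq u$, we get $u\succeq h^m/2$. By (10), $f_0\succeq-Ah^2\succeq-h^\delta u$ in both cones.

Now suppose that $\tilde S\ne\emptyset$, and take $\lambda$ from Theorem 10. Since $\lambda_0=1$, we have $f_0\succeq h\lambda F$. Lemma 13 gives, in $\mathcal L$,

$$f_0\succeq-A\log(1/h)\Big(h^{2+\xi}+h^{1-\omega}u\,(1+h^{-1-\omega}u)^k\Big),$$

which implies (a). Lemma 14 with $R=h^{-N}$ gives, in $\mathcal M$,

$$f_0\succeq-A\log(1/h)\,h^{-Nd(\rho)}\big(h^{2+N}+h^{1-\omega}u\big).$$

Here $d(\rho)=1/(1+\sigma)$, so $Nd(\rho)=(\sigma-1)/(2\sigma)$. Therefore $2+N-Nd(\rho)=m^\circ$ and $1-\omega-Nd(\rho)>\delta$. This implies (b). ∎

## 5 Certificates for the whole problem

Fix $\vartheta>0$. Put $d:=\lceil h^{-2-\vartheta}\rceil$ if $\mathcal K=\mathcal H$, and $d:=\lceil h^{-1-\vartheta}\rceil$ otherwise. In this section, $P\succeq0$ means that $P\in\mathcal K_{Ad}$ for all small $h$, with $A$ independent of $h$. For $\mathcal H$ and $\mathcal T$, a bounded number of such inequalities may be multiplied. We write $O(h^\infty)$ for a number that is $O(h^j)$ for every $j$.

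For sums of squares, the next proof uses a partition of unity and polynomial approximation as in [1]. It absorbs the remainder by a Chebyshev expansion; compare [6].

**Lemma 16.** *Let $D$ be fixed and $0\le\varepsilon\le1$. Suppose that $P(x,u)\in\mathcal L_D(c,h)$ for every $c\in\Omega$, with $\mathcal M_D$ in place of $\mathcal L_D$ if $\mathcal K=\mathcal Q$. Suppose also that $f_0+\varepsilon\succeq0$, or that the factors $u$ and $u-f_0$ are not used. Then*

$$P(x,f_0+\varepsilon)+O(h^\infty)\succeq0.$$

**Proof.** Substitute $u=f_0+\varepsilon$. Then every $G_j$ satisfies $G_j\succeq0$, and has bounded degree and bounded coefficients.

*The cases $\mathcal T$ and $\mathcal Q$.* Choose $O(h^{-n})$ smooth functions $\varphi_c$ with $\sum_c\varphi_c^2=1$ on $\Omega$. Take $\varphi_c$ supported in $\|x-c\|_\infty\le h/2$, with derivatives of order $i$ bounded by $A_ih^{-i}$. Multiply the representation at $c$ by $\varphi_c^2$ and sum over $c$.

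The functions $\varphi_cq_j\sqrt{\Pi_j}$ are smooth and obey the same kind of bounds; here $q_j=1$ in the case of $\mathcal L_D$. By Jackson's theorem [18], a function on $\Omega$ can be approximated by a polynomial of degree $d$ with error at most $A_id^{-i}$ times its $C^i$ norm, for every $i$. In our case the error is $O(h^\infty)$.

Substituting these approximations, we obtain $P=P'+E$. Here $P'\succeq0$, and $E$ is a polynomial of degree $O(d)$ that is $O(h^\infty)$ on $\Omega$.

Expand $E$ in the products $T_J:=\prod_lT_{J_l}(2x_l-1)$ of Chebyshev polynomials. There are $O(d^n)$ coefficients, each of size $O(h^\infty)$. So it suffices to show that $1\pm T_J\in\mathcal Q_{2|J|+1}$. We have

$$2(1\pm T_J)=(1\pm T_J)^2+\sum_l(1-T_{J_l}^2)\prod_{i<l}T_{J_i}^2.$$

Moreover, $1-T_{J_l}^2$ is a square times $x_l(1-x_l)=x_l^2(1-x_l)+(1-x_l)^2x_l$.

*The case $\mathcal H$.* Let $B_i(t):=\binom dit^i(1-t)^{d-i}$. The product $B_iB_k$ is a Bernstein basis polynomial of degree $2d$ times the hypergeometric probability $\binom di\binom dk/\binom{2d}{i+k}$. By Hoeffding's inequality [8], this probability is at most $e^{-(i-k)^2/(2d)}$. Therefore

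$$0\preceq B_i(x_l)B_k(x_l)\preceq e^{-(i-k)^2/(2d)}.\tag{14}$$

For $c=(i_1,\dots,i_n)/d$, multiply the representation at $c$ by $\prod_lB_{i_l}(x_l)$, and sum over $c$. The sum equals $P$.

Each factor $\ell=1\pm X_l$ can be written as $\sum_k\ell(k/d)B_k(x_l)$. Let $\ell^+\succeq0$ be obtained by deleting the negative terms. These terms have $|k-i_l|>hd$, so (14) gives

$$|B_{i_l}(x_l)(\ell-\ell^+)|\preceq O(h^\infty).$$

Replace the factors $\ell$ by $\ell^+$ one at a time. Every other factor is bounded by $A/h$ in the sense of $\preceq$, and the total weight is at most a fixed power of $1/h$. By (2), the total change $E$ satisfies $|E|\preceq O(h^\infty)$. After the replacements, the sum is $\succeq0$. ∎

**Proof of Theorem 3.** We may assume $\alpha>2$. By (10) and Lemma 16, $f_0+Ah^2\succeq0$. Take $\delta$ from Proposition 15. We claim that

$$f_0+\varepsilon\succeq0,\quad2h^\alpha\le\varepsilon=O(h^2)\quad\Longrightarrow\quad f_0+2h^\alpha+Ah^\delta\varepsilon\succeq0.\tag{15}$$

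Put $u:=f_0+\varepsilon$. For $\mathcal Q$, Proposition 15(b) and Lemma 16 give $f_0+2h^\alpha+h^\delta u\succeq0$. Dividing by $1+h^\delta$ proves (15).

For $\mathcal H$ and $\mathcal T$, put $\varkappa:=h^{\delta-2}$. Proposition 15(a) and Lemma 16 give

$$u+h^\delta u(1+\varkappa u)^k\succeq\varepsilon-2h^\alpha.\tag{16}$$

To remove the higher powers of $u$, we construct a polynomial $\chi=\chi(u)$ with

$$0\preceq\chi\preceq1,\qquad\varkappa u\chi\preceq1,\qquad1-\chi\preceq A\varkappa u.\tag{17}$$

By (2) and the normalization of $f_0$, the polynomial $1-u$ has a certificate of bounded degree.

For $\mathcal H$, take $\chi:=(1-u)^L$ with $L:=\lceil\varkappa\rceil$. The identity $1-(1-u)^j=u\sum_{i<j}(1-u)^i$ gives $\chi\preceq(1-u)^i\preceq1$ for $i\le L$. It then gives $Lu\chi\preceq1-\chi\preceq Lu$. The certificate of $u$ occurs at most twice in each term, so all degrees are $O(d)$.

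For $\mathcal T$, take $L:=\lceil\sqrt\varkappa\,\rceil$, and define $\chi$, of degree $L-1$, by

$$\chi(\sin^2t)=\Big(\frac{\sin Lt}{L\sin t}\Big)^2.$$

The inequalities (17) hold pointwise on $[0,1]$; the last follows from Markov's inequality $|\chi'|\le2L^2$. By the Markov–Lukács theorem [13], a polynomial that is nonnegative on $[0,1]$ is a combination of $1$, $u$, $1-u$ and $u(1-u)$ with sums of squares as coefficients, with no increase of degree. This proves (17).

Multiply (16) by $\chi^k$. From (17) we have

$$(\chi+\varkappa u\chi)^k\preceq2^k,\qquad1-A\varkappa u\preceq\chi^k\preceq1.$$

Hence $(1+2^kh^\delta+A\varkappa\varepsilon)u\succeq\varepsilon-2h^\alpha$. Since $\varkappa\varepsilon=O(h^\delta)$, this proves (15).

Applying (15) a total of $\lceil\alpha/\delta\rceil$ times gives $f_0+Ah^\alpha\in\mathcal K_{Ad}$. Thus $e_r(\mathcal H)=O(r^{-\alpha/(2+\vartheta)})$, and $e_r(\mathcal K)=O(r^{-\alpha/(1+\vartheta)})$ in the other two cases. Since $\vartheta>0$ is arbitrary and $\alpha$ may approach its threshold, the theorem follows. ∎

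## 6 Examples and lower bounds

For $x,y\in\mathbb R^2$, let $q_1,\dots,q_4$ be the bilinear forms

$$\pm(x_1y_1-x_2y_2)-\tfrac12\langle x,y\rangle,\qquad\pm(x_1y_2+x_2y_1)-\tfrac12\langle x,y\rangle.$$

The squares of the two expressions in parentheses add up to $\|x\|^2\|y\|^2$. Therefore

$$\max_iq_i(x,y)\ge\tfrac15\|x\|\|y\|,\qquad q_i(e_1,e_1)+q_i(e_2,e_2)=-1.\tag{18}$$

**Example 17.** Let $k\ge2$ be even and $l\ge0$. The variables are $x,y\in\mathbb R^2$, $z\in\mathbb R^l$ and $t\in\mathbb R$, and each coordinate has the bounds $\pm1$. Put $\psi_0:=\|x\|^k$ and $\psi_j:=z_j^2$. We minimize $t$ subject to the bounds and the *main constraints*

$$q_i(x,y)\le t,\qquad\pm z_j\le\psi_{j-1}+t\quad(1\le j\le l),\qquad\pm y_j\le\psi_l+t\quad(j=1,2).$$

By (18), the optimal value is zero, and $S$ consists of the feasible points with $t=0$ and $y=0$. The direction $(-x,-y,-z,A)$, with $A$ large, verifies MFCQ at each of them.

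All solutions have order $m=1+1/(k2^l)$. Indeed, induction gives $\|y\|\le A(\|x\|^{k2^l}+t)$ on $C$. Together with $\|x\|\|y\|\le5t$, this implies $\|y\|^m\le At$. Now set $y$ and $t$ to zero, and successively project each $z_j$ onto $[-\psi_{j-1},\psi_{j-1}]$. This produces a solution at distance at most $\|y\|+At$.

**Lemma 18.** *In Example 17, let $t+\varepsilon\in\mathcal K_r$ with $0\le\varepsilon\le1$, and let $P$ be the sum of some terms of its representation. Then $|P|\le A$ on the complex polydisc*

$$|x_j|\le H,\qquad|y_j|,\,|z_j|,\,|t|\le H^2,$$

*where $H=r^{-1/2}$ for $\mathcal H$, and $H=1/(Ar)$ for $\mathcal T$ and $\mathcal Q$. Here $r$ is large and $A$ depends only on $k$ and $l$.*

**Proof.** We have $0\le P\le2$ on $C$. In particular, $P(x,tY,tZ,t)$ is bounded by 2 for $\|x\|_\infty\le1$, $\|(Y,Z)\|_\infty\le1/3$ and $0\le t\le1$.

By the Markov inequalities [18], the $j$th coefficient of a univariate polynomial of degree at most $r$ is at most $r^j$ times its uniform norm on $[-1,1]$. It is also at most $(2r^2)^j$ times its uniform norm on $[0,1]$. So the coefficient of $x^Jt^j$ is bounded by $2r^{|J|}(2r^2)^j$.

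This coefficient is a polynomial of degree at most $j$ in $(Y,Z)$. The sum of the absolute values of its own coefficients is therefore larger by a factor of at most $A^j$. Summation proves the assertion for $\mathcal T$ and $\mathcal Q$.

For $\mathcal H$, we compare each term with its values at the four feasible points $x=(\pm H,\pm H)$, $y=0$, $z=0$, $t=AH^2$. If $A$ is large, the value of each main constraint $g_i$ at these points dominates $|g_i|$ on the polydisc.

The bounds on $y,z,t$ contribute factors $1+O(1/r)$. For the bounds on $x_j$, we have $(1+x_j)^a(1-x_j)^b=\exp((a-b)x_j+O(1))$, and we choose the sign of $x_j$ to be that of $a-b$. Thus each term is at most $A$ times the sum of its four values. Now sum over the terms. ∎

**Proof of Theorem 4.** (a) Take Example 17 with $l=0$, so that $m^*=k+1$. It suffices to rule out that $t+\varepsilon\in\mathcal K_r$ for infinitely many $r$, where $\varepsilon=H^\alpha$ and $\alpha>k+1$. Suppose that this happens. Put $h:=H^{1+\delta}$, with $\delta>0$ so small that $\varepsilon=o(h^{k+1})$.

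Assign each term of the representation to one of the main constraints among its factors. Put the terms with no such factor into a last group. For the sum $P$ of a group, define

$$\tilde P(x,y,t):=h^{-k-1}P(hx,h^ky,h^{k+1}t).$$

By Lemma 18 and Cauchy's estimates, the coefficients of degree $j$ in $\tilde P$ are at most $Ah^{-k-1}H^{\delta j}$. So the part of $\tilde P$ above some fixed degree tends to zero locally uniformly. On each compact subset of the nonempty open set

$$W:=\{(x,y,t)\mid t>\max_iq_i(x,y),\ \|y\|_\infty<\|x\|^k\},$$

we eventually have $0\le\tilde P\le t+o(1)$. Hence, along a subsequence, each $\tilde P$ converges locally uniformly to a polynomial $P^\infty$ with $0\le P^\infty\le t$ on $W$.

The set $W$ is invariant under dilations with weights $(1,k,k+1)$. So $P^\infty$ is homogeneous of weight $k+1$. It vanishes at the points $(x,0,0)$, which lie in the closure of $W$. It is therefore a multiple of $t$ plus a bilinear form in $(x,y)$.

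The limit of the group of $t-q_i$ vanishes where $t=q_i$, so it equals $a_i(t-q_i)$ for some number $a_i$. The limit of the group of $t+\|x\|^k\mp y_j$ vanishes where $\pm y_j=\|x\|^k$, so it is zero. The limit of the last group is nonnegative on $\mathbb R^5$, so it is zero too.

Thus $t=\sum a_i(t-q_i)$. This means $\sum a_i=1$ and $\sum a_iq_i=0$, which contradicts (18).

(b) Minimize $t$ over $(x,t)\in[-1,1]^3$ subject to $q_i(x,x)\le t$. The origin is the only solution, has order two, and satisfies MFCQ.

Lemma 18 remains true. For $\mathcal H$ its proof is unchanged. For $\mathcal T$, apply the coefficient bounds to $P(x,2\|x\|^2+t')$ on the box $\|x\|_\infty\le1/3$, $0\le t'\le1/2$.

Now argue as in (a), with $\tilde P:=h^{-2}P(hx,h^2t)$ and $W:=\{t>\max_iq_i(x,x)\}$. Each limit is a multiple of $t$ plus a quadratic form in $x$. We obtain

$$t=\sum a_i\big(t-q_i(x,x)\big)+P_0(x)$$

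with $P_0$ positive semidefinite. Then $\sum a_i=1$, and $P_0=\sum a_iq_i(x,x)$ has trace $-1$, a contradiction.

(c) Let $l\ge1$ be the least integer with $4^{-l}\le m-1$, and take Example 17 with $k=2^l$. Its solutions have order $1+4^{-l}$, and hence order $m$. Since $k\le2/\sqrt{m-1}$, it suffices to rule out that, for infinitely many $r$,

$$t+\varepsilon=P_0+\sum_g\sigma_gg,\qquad\varepsilon=r^{-24k},\tag{19}$$

is a representation in $\mathcal Q_r$. Here $g$ runs over the main constraints, the $\sigma_g$ are sums of squares, and $P_0$ collects the other terms.

Each $g-t$ is independent of $t$ and vanishes at the origin. Lemma 18 and the maximum principle in $t$ therefore give $\sigma_g=O(r^2)$ on a polydisc with all radii $1/(Ar^2)$.

Let $\sigma$ be $P_0$ or a sum of some of the $\sigma_g$. On a real ball of radius $1/(Ar^2)$, we have $\sigma\ge0$, $\nabla\sigma=O(r^4)$ and $\nabla^2\sigma=O(r^6)$. Taylor's formula with a step of length $\sqrt\sigma/(Ar^3)$ then gives, on the ball of half the radius,

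$$\|\nabla\sigma\|\le Ar^3\sqrt\sigma,\qquad\text{and hence}\qquad\sigma(v)\le2\sigma(v')+Ar^6\|v-v'\|^2.\tag{20}$$

Put $h:=r^{-5}$ and $v:=(he,0,0,0)$, where $e\in\{e_1,e_2\}$. For $0\le j\le l$, let $s_j$ be the sum of the multipliers of the constraints whose right-hand side is $\psi_j+t$. Evaluating (19) at $v$ gives $P_0(v)\le\varepsilon$ and $s_0(v)\le\varepsilon h^{-k}\le\sqrt\varepsilon$. We claim that

$$s_j(v)=O(r^6\varepsilon_j),\qquad\varepsilon_j:=\varepsilon^{2^{-j-1}}\le r^{-12}.$$

For the induction step, let $v'$ be obtained from $v$ by setting $z_j=\varepsilon_j$. The only main constraint that can be negative at $v'$ is $\psi_{j-1}+t-z_j$, and its value is at least $-\varepsilon_j$. So (19) gives

$$\varepsilon_j^2s_j(v')\le\varepsilon+\varepsilon_js_{j-1}(v').$$

Since $\varepsilon_{j-1}=\varepsilon_j^2$ and $\varepsilon\le\varepsilon_j^4$, two applications of (20) prove the claim.

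Consequently all $s_j(v)=O(r^{-6})$. Moreover, $g(v)\nabla\sigma_g(v)=O(h^kr^4)=O(r^{-6})$ for all $g$, and $\nabla P_0(v)=O(r^3\sqrt\varepsilon)$. So every summand in (19), apart from the four terms $\sigma_i(t-q_i)$, has gradient $o(h)$ at $v$.

Differentiate (19) at $v$, first in $t$ and then in $y$ along $e$. Since $\sigma_i(v)=\sigma_i(0)+O(r^4h)$, we find

$$\sum_{i=1}^4\sigma_i(0)=1+o(1),\qquad\sum_{i=1}^4\sigma_i(0)\,q_i(e,e)=o(1).$$

Add the second relation for $e=e_1$ and $e=e_2$. By (18), this gives $\sum\sigma_i(0)=o(1)$, which contradicts the first relation. ∎
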